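# When Does Dynamic Sampling Pay in POMDP Monitoring?

Claude

*Autonomous unpublished manuscript*

## Abstract

A particle filter used to execute a POMDP policy can stop sampling once its decision is clear. For a single decision, this reduces the number of samples needed for loss $\varepsilon$ from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$. We ask how much of this saving survives when the same particles must also support every later decision. For POMDPs with positive transition and observation probabilities and a margin condition, we give a stopping rule that always achieves an exponent below 1. For sufficiently mixing two-state chains and almost every sensor, we determine the optimal exponent exactly. It equals $1/2$ up to a sharp threshold and rises toward 1 as the sensor acquires more possible readings. Beyond the threshold, a monitor that may resample its past is polynomially cheaper than every monitor that only moves forward.

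## 1 Introduction

Executing a policy for a partially observable Markov decision process (POMDP) requires a belief state, which is often maintained by a particle filter. Poupart, Ortiz and Boutilier [15], building on Ortiz and Kaelbling [13], proposed letting the value function decide how many particles to draw: sample in batches until one conditional plan is clearly best. Their multi-stage guarantee assumes that the best plan is separated from its rivals at every stage, and it does not bound the sampling effort. In their experiments, dynamic sampling helped on two problems and not on the third.

For one decision the benefit is well understood. An error of size $r$ matters only within about $r$ of a tie, which typically occurs with probability about $r$. A fixed sample of size $r^{-2}$ therefore loses $r^2$, and a sequential sample achieves the same loss with expected size $r^{-1}$. This scaling goes back to Chernoff's sequential test [5] and also drives adaptive nested simulation [4, 10].

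A filter faces a further difficulty. A tie that arises tomorrow cannot be settled by drawing more descendants of today's inaccurate particles. The filter must prepare today for the ties that future observations might produce. Old errors are forgotten exponentially fast, but the number of possible futures grows exponentially. We determine the outcome of this competition. Up to logarithms, the numbers of samples per stage needed for loss $\varepsilon$ are as follows.

| Monitor | General POMDPs (upper bound) | Two states, almost every sensor (exact) |
|---|---|---|
| Fixed size | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Dynamic, forward only | $\varepsilon^{-\chi}$ | $\varepsilon^{-2q/(1+q)}$ |
| Dynamic, with look-back | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |

Here $\chi\in[1/2,1)$ and $q\in[1/3,1)$ are determined by the dynamics and discount factor. Precise hypotheses appear in Theorems 4 and 8. The first and last rows extend the familiar one-decision rates. The middle row is our main contribution.

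Other adaptive particle filters control a divergence [9] or a predictive diagnostic [7], and do not bound decision loss. Recent guarantees for acting on particle beliefs [6, 12, 16] treat the number of particles as a parameter. We know of no earlier proof that dynamic sampling improves the exponent in multi-stage monitoring, or that it can fall short of the one-decision rate. Our lower bound uses the transversality method of fractal geometry [14], which has previously been applied to the stationary law of the exact filter [1, 2].

Section 2 sets out the model. Section 3 describes and analyzes the stopping rule. Section 4 proves the lower bounds and works through an example.

## 2 POMDPs and Particle Monitors

### 2.1 Values and Gaps

We have finite sets $\mathcal S,\mathcal A,\mathcal Z$ of states, actions and observations, rewards $R(s,a)\in[0,1]$, and a discount factor $\beta\in(0,1)$. Put $h=1/(1-\beta)$. Throughout, *all transition and observation probabilities are positive*. The initial belief $b_0$ may be random, as in the experiments of [15]. The rewards may also be random, and are known to the agent. Expectations include both sources of randomness.

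Let $V$ and $Q$ be the optimal value functions, $a^*(b)$ the optimal action under a fixed tie-breaking rule, and $\Delta(b,a)=V(b)-Q(b,a)$. The *gap* is $g(b)=\min_{a\ne a^*(b)}\Delta(b,a)$. Each $Q(\cdot,a)$ is a supremum of $\alpha$-vectors with entries in $[0,h]$, so it is $h/2$-Lipschitz in the $\ell_1$ norm. This gives:

**Fact 1** *We have $|g(b)-g(b')|\le h\|b-b'\|$. If $a^*(b')\neq a^*(b)$, then $g(b)\le\Delta(b,a^*(b'))\le h\|b-b'\|$.*

The notation $\lesssim$ and $\asymp$ hides constants that may depend on the problem, but not on $\varepsilon$, the stage, or an observation sequence. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ also hides powers of $\log(1/\varepsilon)$.

Let $b_t^*$ be the belief under exact monitoring and optimal actions. The *margin condition*, a form of action-gap regularity [8], is

$$\Pr(g(b_t^*)\le r)\lesssim r\qquad\text{for all }t\ge0,\ r>0.$$

One class of problems satisfies it automatically. Call a problem *passive* if actions affect only rewards, $R$ is independent of $b_0$, and $\Pr(g(b)\le r)\lesssim r$ uniformly over fixed beliefs $b$. The last requirement holds whenever each action's reward includes an independent random cost with bounded density.

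### 2.2 Belief State Monitoring

Write $T(b,a,o)$ for the Bayesian update. A *word* $w$ is a finite, possibly empty, sequence of observations. Let $b\langle w\rangle$ be the belief reached from $b$ by exact updates and optimal actions when the observations are $w$.

Let $\lambda_w$ be the Lipschitz constant of the update along $w$, maximized over fixed action sequences. Then $\lambda_{vw}\le\lambda_v\lambda_w$. Let $\lambda\in(0,1)$ bound the Birkhoff coefficients of the transition matrices. The first update is Lipschitz from $\ell_1$ to Hilbert's projective metric, and each later update contracts that metric by $\lambda$ [3, 11]. Hence, for some $C\ge1$,

$$\lambda_w\le C\lambda^{|w|}.$$

A *forward monitor* starts with target $x_0=b_0$. At stage $t$ it draws independent states from $x_t$ until a stopping rule halts it, after $n_t$ draws. It forms their empirical distribution $\tilde b_t$, executes $a_t=a^*(\tilde b_t)$, and sets

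$$x_{t+1}=T(\tilde b_t,a_t,o_{t+1}).$$

This is the filter with evidence integration of [15]. A *fixed-size* monitor has $n_t$ constant. A *look-back* monitor may also run new filters from $b_0$ along the recorded history, and $n_t$ counts everything it draws at stage $t$. All monitors access $b_0$ only through samples.

Let $b_t$ be the exact belief given the actions and observations that actually occur. Telescoping the Bellman equation expresses the loss $E$ in expected value as a sum of regrets. We compare it with the average sample size $N$:

$$E=\mathbb E\sum_{t\ge0}\beta^t\Delta(b_t,a_t),\qquad N=(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^tn_t .$$

Let $N_{\rm fix}(\varepsilon)$, $N_{\rm fwd}(\varepsilon)$ and $N_{\rm back}(\varepsilon)$ be the infimum of $N$ over monitors of each kind with $E\le\varepsilon$. For upper bounds it suffices to achieve $E=\tilde O(\varepsilon)$ and then rescale $\varepsilon$.

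## 3 Dynamic Sampling for POMDPs

### 3.1 A Stopping Rule That Anticipates Ties

Fix a small $\varepsilon$ and put

$$H=\left\lceil\frac{\log\varepsilon}{\log\beta}\right\rceil,\qquad \eta=\frac1{4(H+1)},\qquad e_n=\frac{\sqrt{|\mathcal S|}+2\sqrt{\ln(1/\varepsilon)}}{\sqrt n},\qquad d_n=\frac{he_n}{\eta}.$$

Thus $d_n=D/\sqrt n$ with $D=\tilde O(1)$. An empirical distribution of $n$ samples has expected $\ell_1$ error at most $\sqrt{|\mathcal S|/n}$. By McDiarmid's inequality, its error exceeds $e_n$ with probability at most $\varepsilon^2$.

A *schedule* assigns each word a sensitivity $\Lambda_w\ge\lambda_w$ and a tolerance $r_w\gtrsim\sqrt\varepsilon\,\Lambda_w$. Unless the problem is passive, we require the schedule to be *monotone*: both numbers depend only on $|w|$, with $\Lambda$ nonincreasing and $r$ nondecreasing.

Given the empirical distribution $\hat b$ of $n$ samples, call $w$ *unresolved* if

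$$\Lambda_wd_n>\max\{r_w,\ g(\hat b\langle w\rangle)\}.$$

At each stage $t\le H$, the monitor doubles its sample ($n=1,2,4,\dots$) until no word of length at most $H-t$ is unresolved. After stage $H$ it draws one sample per stage.

The rule always stops with $n_t=\tilde O(1/\varepsilon)$, after $O(\log(1/\varepsilon))$ tests, and

$$\mathbb E\,n_t=1+\sum_{n=1,2,4,\dots}n\Pr(n_t>n).\tag{1}$$

Let $G$ be the event that every tested $\hat b$ is within $e_n$ of its target. Its complement has probability $\tilde O(\varepsilon^2)$. That complement and the stages after $H$ contribute $O(\varepsilon)$ to $E$ and $O(1)$ to $N$, so we disregard them. On $G$, every stage $t\le H$ is *safe*, meaning that

$$h\Lambda_w\|\tilde b_t-x_t\|\le\eta\max\{r_w,\ g(\tilde b_t\langle w\rangle)\}\qquad\text{whenever }|w|\le H-t.\tag{2}$$

We use only (2), so the bias caused by optional stopping plays no role.

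### 3.2 Multi-stage Analysis

The arguments of this subsection are deterministic. We first show that errors which are small relative to the gap remain so when added.

Suppose $z_0,\dots,z_l$ are beliefs with $l\le H+1$ and $h\|z_i-z_{i-1}\|\le\eta m_i$, where $m_i=\max\{r,g(z_i)\}$. Fact 1 gives $m_i\le m_{i-1}+\eta m_i$. Hence $m_i\le(1-\eta)^{-(H+1)}m_0\le4m_0/3$, and summing gives

$$h\|z_l-z_0\|\le\tfrac13\max\{r,g(z_0)\}.\tag{3}$$

If also $a^*(z_l)\ne a^*(z_0)$, then Fact 1 and (3) force

$$g(z_0)\le\Delta(z_0,a^*(z_l))\le r.\tag{4}$$

Now suppose stages $0,\dots,t$ of a run are safe. Let $y_i^t$ be $\tilde b_i$ updated exactly to stage $t$, using the actions and observations of the run. Put $y_{-1}^t=b_t$. We claim, by induction on $t$, that for $0\le i\le t$,

$$h\|y_i^t-y_{i-1}^t\|\le\eta\max\{r_w,g(y_i^t)\},\qquad w=o_{i+1}\cdots o_t.\tag{5}$$

The two beliefs on the left are images of $\tilde b_i$ and $x_i$ under the same updates. The left side is therefore at most $h\Lambda_w\|\tilde b_i-x_i\|$. There are two cases.

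- If $y_i^t=\tilde b_i\langle w\rangle$, as always happens in a passive problem, then (5) follows from (2).
- Otherwise the monitor has abandoned the plan that was optimal at $\tilde b_i$. Let $t'$, with $i<t'<t$, be the first stage at which $a_{t'}\ne a^*(y_i^{t'})$. Then $y_i^{t'}=\tilde b_i\langle w'\rangle$ for the prefix $w'=o_{i+1}\cdots o_{t'}$. By induction and monotonicity, (4) applies to the chain $y_i^{t'},\dots,y_{t'}^{t'}$ with $r=r_{w'}$. Thus $g(\tilde b_i\langle w'\rangle)\le r_{w'}$, and (2) gives $h\Lambda_{w'}\|\tilde b_i-x_i\|\le\eta r_{w'}$. Since $\Lambda_w\le\Lambda_{w'}$ and $r_{w'}\le r_w$, we obtain (5).

The second case handles repeated switches between plans, the obstacle identified in [15]. A switch can occur only near a tie, and that tie has already forced the earlier stages to be accurate. Applying (3) and (4) to $y_{-1}^t,\dots,y_t^t$ proves:

**Proposition 2** *Suppose stages $0,\dots,t$ are safe, where $t\le H$. Let $r\ge0$ satisfy $r\ge r_{o_{i+1}\cdots o_t}$ for each $i\le t$ with $\tilde b_i\ne x_i$. Then*

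$$h\|\tilde b_t-b_t\|\le\tfrac13\max\{r,g(b_t)\}.$$

*If $a_t\ne a^*(b_t)$, then $g(b_t)\le\Delta(b_t,a_t)\le r$.*

We next show that sampling continues only when the *exact* belief has a near-tie in its future. Suppose the stages before $t$ are safe, $\|\hat b-x_t\|\le e_n$, and a word $w$ with $|w|\le H-t$ is unresolved.

Follow $w$ with exact updates and optimal actions from each of $\hat b$, $x_t$ and $b_t$. If the problem is not passive, truncate $w$ at the first point, if any, where the three optimal actions disagree. Monotonicity preserves $r_w<\Lambda_wd_n$. The three endpoints now arise from the same update map, so

$$h\|\hat b\langle w\rangle-x_t\langle w\rangle\|\le\Lambda_wd_n/4.$$

Let $r$ be the largest $r_{vw}$ over suffixes $v$ of $o_1\cdots o_t$, including the empty suffix, and let $\gamma=g(b_t\langle w\rangle)$. Apply Proposition 2 to the run that makes no sampling error from stage $t$ onward and observes $w$. This gives

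$$h\|x_t\langle w\rangle-b_t\langle w\rangle\|\le\max\{r,\gamma\}/3.$$

Either $g(\hat b\langle w\rangle)<\Lambda_wd_n$, or the three endpoints have no common $a^*$. In both cases Fact 1 yields $\gamma\le\frac54\Lambda_wd_n+\frac13\max\{r,\gamma\}$. We conclude:

**Proposition 3** *On $G$, if $n_t>n$ for a tested size $n$, then some word $w$ with $|w|\le H-t$ satisfies $r_w<\Lambda_wd_n$ and*

$$g(b_t\langle w\rangle)\le\max\Big\{2\Lambda_wd_n,\ \max_{v\text{ suffix of }o_1\cdots o_t}r_{vw}\Big\}.$$

### 3.3 General POMDPs

Assume the margin condition. Let $p=\min_{s,a,o}\Pr(o\mid s,a)$ be the smallest probability of a next observation, and define

$$\chi=\max\left\{\frac12,\ \frac{\log(\lambda/p)}{\log(1/(p\sqrt\beta))}\right\}.$$

Then $\chi<1$ and $\lambda^2\beta^\chi p^{2\chi-2}\le1$. For words of length $k$, use the monotone schedule $\Lambda_k=C\lambda^k$, $r_k=\sqrt\varepsilon\,\beta^{-k/2}$.

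*Loss.* Say that the monitor *deviates* at $t$ if $a_t\ne a^*(b_t)$. A history without deviations is no more likely under the monitor than under exact optimal play. By Proposition 2 and the margin condition, the probability that $G$ holds and the first deviation occurs at $t$ is $\lesssim r_t$. Hence

$$\Pr(G,\text{ some deviation by stage }t)\lesssim(t+1)r_t.\tag{6}$$

On $G$, stage $t$ has regret at most $r_t$. The loss is therefore $\lesssim\sum_{t\le H}\beta^t(t+1)r_t^2=\tilde O(\varepsilon)$.

*Samples.* By (6), runs that deviate before $t$ contribute $\tilde O(\beta^{-t/2}\varepsilon^{-1/2})$ to $\mathbb E\,n_t$. On the other runs, Proposition 3 shows that $n_t>n$ requires a length $k$ with $r_k<\Lambda_kd_n$ and a word $w\in\mathcal Z^k$ with

$$g(b_t\langle w\rangle)\le2\beta^{-t/2}\Lambda_kd_n.$$

Under exact optimal play, each such word follows with conditional probability at least $p^k$. By the margin condition at stage $t+k$, the event for a given $k$ thus has probability

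$$\lesssim\min\{1,\ \beta^{-t/2}p^{-k}\Lambda_kd_n\}\le\beta^{-t/2}(p^{-k}\Lambda_kd_n)^{2-2\chi}.$$

Multiply by $n=D^2/d_n^2$ and use $1/d_n<\Lambda_k/r_k$. The result is at most

$$\beta^{-t/2}D^2(\Lambda_k/r_k)^{2\chi}(p^{-k}\Lambda_k)^{2-2\chi}=\beta^{-t/2}C^2D^2\varepsilon^{-\chi}(\lambda^2\beta^\chi p^{2\chi-2})^k.$$

Summing over $k$ and using (1) gives $\mathbb E\,n_t=\tilde O(\beta^{-t/2}\varepsilon^{-\chi})$. Hence $N=\tilde O(\varepsilon^{-\chi})$.

*Fixed size.* If $Cd_n\le\sqrt\varepsilon$, no word is unresolved. The same loss bound then holds with a constant sample size $n=\tilde O(1/\varepsilon)$.

*Look-back.* At stage $t\le H$, for $n=1,2,4,\dots$, run a fresh $n$-particle filter along the recorded history, obtaining $\hat b$. Stop when $Cd_n\le\max\{\sqrt\varepsilon,g(\hat b)\}$ and execute $a^*(\hat b)$.

Except with probability $\tilde O(\varepsilon^2)$, every sampling error in these filters is at most $e_n$. Telescoping then gives $h\|\hat b-b_t\|\le Cd_n/4$. By Fact 1, a deviation requires $g(b_t)\le\Delta(b_t,a_t)\le\sqrt\varepsilon$, so (6) and the loss bound hold with $\sqrt\varepsilon$ in place of $r_t$.

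Continuing past $n$ requires $g(b_t)\le2Cd_n$, which has probability $\lesssim d_n+(t+1)\sqrt\varepsilon$. Each attempt costs $(t+1)n$ samples, and $n=\tilde O(1/\varepsilon)$. The expected cost per stage is therefore $\tilde O(\varepsilon^{-1/2})$.

**Theorem 4** *Every POMDP with positive transition and observation probabilities that satisfies the margin condition has*

$$N_{\rm fix}(\varepsilon)=\tilde O(\varepsilon^{-1}),\qquad N_{\rm fwd}(\varepsilon)=\tilde O(\varepsilon^{-\chi}),\qquad N_{\rm back}(\varepsilon)=\tilde O(\varepsilon^{-1/2}).$$

### 3.4 Passive Problems

In a passive problem we can tailor the tolerance to each word. Let $p_w$ be the probability of $w$ from the uniform belief. Since the transition matrix is positive, $\Pr(w\mid b)\asymp p_w$ uniformly in $b$, and so $p_{vw}\asymp p_vp_w$. Define

$$u_w=\beta^{|w|}p_w\lambda_w,\qquad \phi_w=\lambda_wu_w^q,\qquad\Phi_k(q)=\sum_{|w|=k}\phi_w.$$

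Informally, $\lambda_w$ measures how likely the decision after $w$ is to create a kink in today's value function, and $u_w$ is the change of slope at that kink.

Fix $q\in[1/3,1)$ with $\sup_k\Phi_k(q)<\infty$. Such a $q$ exists because $\Phi_k(q)\lesssim\lambda^k|\mathcal Z|^{(1-q)k}$. Use the schedule

$$\Lambda_w=\lambda_w,\qquad r_w=\sqrt\varepsilon\,\lambda_w^{(1+q)/2}(\beta^{|w|}p_w)^{-(1-q)/2}.$$

When $\lambda_w>0$ we have $r_w/\lambda_w=\sqrt\varepsilon\,u_w^{-(1-q)/2}\gtrsim\sqrt\varepsilon$, as required. Moreover,

$$\beta^{|w|}p_wr_w^2=\varepsilon\phi_w,\qquad r_{vw}\lesssim r_vr_w/\sqrt\varepsilon.\tag{7}$$

*Loss.* Let $\bar r_t\ge\sqrt\varepsilon$ be the largest tolerance of a suffix of $o_1\cdots o_t$. By (7),

$$\mathbb E\,\bar r_t^2\lesssim\sum_{k\le t}\varepsilon\beta^{-k}\Phi_k(q)\lesssim\varepsilon\beta^{-t}.\tag{8}$$

By Proposition 2, the regret at $t$ on $G$ is at most $\bar r_t\mathbf 1\{g(b_t)\le\bar r_t\}$. Condition on $b_0$ and the observations, which determine $b_t$ and $\bar r_t$ and are independent of $R$. The expected regret is then $\lesssim\mathbb E\,\bar r_t^2$, so $E=\tilde O(\varepsilon)$.

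*Samples.* By (7), the word in Proposition 3 satisfies $g(b_t\langle w\rangle)\lesssim\lambda_wd_n\bar r_t/\sqrt\varepsilon$. For a given $w$, the same conditioning and (8) show that this has probability $\lesssim\beta^{-t/2}\lambda_wd_n$. The condition $r_w<\lambda_wd_n$ also implies

$$\lambda_w=\phi_wu_w^{-q}\le\phi_w(d_n^2/\varepsilon)^{q/(1-q)}.$$

Put $\sigma=\varepsilon^{q/(1+q)}$. A union bound over words gives

$$\Pr(G,\ n_t>n)\lesssim H\beta^{-t/2}(d_n/\sigma)^{(1+q)/(1-q)}.$$

The exponent is at least 2 exactly when $q\ge1/3$. Since probabilities are at most 1, we may replace it by 2. Then $n\Pr(G,n_t>n)\lesssim HD^2\beta^{-t/2}\sigma^{-2}$, and (1) yields:

**Theorem 5** *In a passive problem, if $q\in[1/3,1)$ and $\sup_k\Phi_k(q)<\infty$, then*

$$N_{\rm fwd}(\varepsilon)=\tilde O\big(\varepsilon^{-2q/(1+q)}\big).$$

## 4 Lower Bounds

We now show that these rates are optimal for the following passive *alarm problem*. The state $s\in\{0,1\}$ evolves by a positive matrix $P$ and is observed through a positive sensor $O(o\mid s)$ with $m\ge2$ readings. Action 1 pays $s$ and action 0 pays $\theta$. We identify a belief with $\Pr(s=1)$, so $g(b)=|b-\theta|$. The parameters $b_0$ and $\theta$ are independent and uniform on $[0,1]$. We assume that the Birkhoff coefficient

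$$\lambda=\frac{|\sqrt{P_{00}P_{11}}-\sqrt{P_{01}P_{10}}|}{\sqrt{P_{00}P_{11}}+\sqrt{P_{01}P_{10}}}$$

satisfies $0<\lambda<1/2$.

Let $F_w$ be the belief update along $w$, and let $M_w$ be the product of the matrices $P\,\mathrm{diag}(O(o\mid\cdot))$ along $w$. Differentiation gives $F_w'(b)=\det M_w/\Pr(w\mid b)^2$. Thus $F_w$ is monotone and

$$|F_w'(b)|\asymp\lambda_w\asymp|\det M_w|/p_w^2.\tag{9}$$

Consequently $\lambda_w$, $u_w$ and $\phi_w$ are multiplicative under concatenation, up to constants. So $\Phi_{k+l}\asymp\Phi_k\Phi_l$, and Fekete's lemma, applied in both directions, gives

$$\Phi_k(q)\asymp e^{k\Psi(q)},\qquad\Psi(q)=\lim_{k\to\infty}\tfrac1k\log\Phi_k(q).$$

These constants are uniform over $q\in[0,1]$ and over compact sets of positive sensors. Since $c^{|w|}\lesssim u_w\lesssim\beta^{|w|}$ for some $c>0$, the function $\Psi$ is continuous and strictly decreasing. Also $\Psi(1)<0$. From now on,

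$$q=\min\{q'\ge1/3:\Psi(q')\le0\}.\tag{10}$$

Theorem 5 applies with this $q$. Because $N\ge(1-\beta)\mathbb E\,n_0$, it suffices to bound $\mathbb E\,n_0$ from below.

### 4.1 One-Stage Analysis

The first decision alone gives the classical bounds. Let $E\le\varepsilon$ and $r=\sqrt{12\varepsilon}$. For $(\theta,d)\in[1/3,2/3]\times[r,2r]$, add the probabilities of a wrong first action at $b_0=\theta+d$ and $b_0=\theta-d$. The set on which this sum exceeds $1/2$ has area at most $2\varepsilon/r=r/6$. Its complement has area at least $r/6$.

On the complement, the two laws of $a_0$ have total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$. By Wald's identity [17], the relative entropy of the stopped samples is their expected number times the one-sample divergence, which is $O(r^2)$. The expected sample size at $b_0=\theta+d$ is therefore $\gtrsim r^{-2}$. Integrating gives $\mathbb E\,n_0\gtrsim r^{-1}$.

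**Proposition 6** *In the alarm problem, $N_{\rm fix}(\varepsilon)\gtrsim\varepsilon^{-1}$ and $N_{\rm fwd}(\varepsilon)\ge N_{\rm back}(\varepsilon)\gtrsim\varepsilon^{-1/2}$.*

This settles the case $q=1/3$. It remains to treat $q>1/3$, where $\Psi(q)=0$ and $\Phi_k(q)\asymp1$.

### 4.2 Locating Future Ties

We show that, for almost every sensor, the ties belonging to different words are spread out.

Call a finite set $W$ of words a *cut* if every sufficiently long word has exactly one suffix in $W$. Grouping long words by that suffix gives $\Phi_k\asymp\sum_{w\in W}\phi_w\Phi_{k-|w|}$, so $\sum_{w\in W}\phi_w\asymp1$. If $v$ is a suffix of a word in $W$, then $\{w_1:w_1v\in W\}$ is again a cut. Hence

$$\sum_{w\in W\text{ ending in }v}\phi_w\asymp\phi_v.\tag{11}$$

Positive sensors form an open subset of $\mathbb R^{2m-2}$. Fix a closed cube in this set. For a large integer $j$, divide each side into $j$ equal parts. In every subcube containing a sensor with $q>1/3$, choose one such sensor as a *reference*.

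Put $u=2^{-j}$. Using the reference weights, let $W$ consist of the words with $u_w\le u$ whose proper suffixes $v$ all have $u_v>u$. This is a cut. Its words have length $O(j)$ and satisfy $u_w\asymp u$. Therefore

$$\sigma:=\Big(\sum_{w\in W}\lambda_w\Big)^{-1}\asymp u^q.\tag{12}$$

Within a subcube, sensor entries vary by factors $1+O(1/j)$. By (9), the weights $p_w,\lambda_w,u_w$ of words in $W$ vary by bounded factors. In particular, (12) also holds with the value of $q$ belonging to any other sensor in the subcube with $q>1/3$.

Keep $W$, $\sigma$ and the weights at their reference values, but let $F_w$ vary with the sensor. Define the strips

$$B_w=\{(b,\theta)\in[0,1]^2:|F_w(b)-\theta|\le\lambda_w\sigma\},\qquad U=\bigcup_{w\in W}B_w.$$

Updated beliefs are bounded away from 0 and 1. For large $j$, therefore, $|B_w|=2\lambda_w\sigma$ and $\sum_w|B_w|=2$. We must bound the overlaps.

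*Transversality.* In log-odds coordinates, one update is $z\mapsto\psi(z)+\ell_o$, where

$$\psi(z)=\log\frac{P_{01}+P_{11}e^z}{P_{00}+P_{10}e^z},\qquad\ell_o=\log\frac{O(o\mid1)}{O(o\mid0)}.$$

The derivative $\psi'$ has constant sign, and $|\psi'|\le\lambda$.

Let $w_1,w_2$ end in different letters $o,o'$. Move probability in $O(\cdot\mid1)$ from $o'$ to $o$ at unit speed. Then $\ell_o$ rises at some rate $c_1\ge1$, $\ell_{o'}$ falls at some rate $c_2\ge1$, and the others stay fixed.

Differentiate the difference between the log-odds of $F_{w_1}(b)$ and $F_{w_2}(b)$ along this motion. The last letters contribute $c_1+c_2$. In either word, the letter $i\ge1$ places earlier contributes a number in $[-c_2,c_1]$ times a product of $i$ values of $\psi'$. A missing letter contributes zero. The products have the same sign in both words, so the two contributions differ by at most $\lambda^i(c_1+c_2)$. The derivative is thus at least

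$$(c_1+c_2)\Big(1-\sum_{i\ge1}\lambda^i\Big)\ge\frac{2(1-2\lambda)}{1-\lambda}>0.$$

On updated beliefs, distances in log-odds and in probability are comparable. Integrating along lines in the chosen direction, a uniformly random sensor in the subcube satisfies

$$\Pr\big(|F_{w_1}(b)-F_{w_2}(b)|\le\rho\big)\lesssim j\rho\qquad(0<b<1,\ \rho>0).\tag{13}$$

*Overlaps.* Let $w=w_1v$ and $w'=w_2v$ be distinct words of $W$ with longest common suffix $v$. Since $W$ is a cut, $w_1$ and $w_2$ are nonempty and end in different letters. By (9), the two strips meet above $b$ only if

$$|F_{w_1}(b)-F_{w_2}(b)|\lesssim\sigma\max\{\lambda_w,\lambda_{w'}\}/\lambda_v.$$

Their intersection above $b$ has length at most $2\sigma\min\{\lambda_w,\lambda_{w'}\}$. By (13), the average of $|B_w\cap B_{w'}|$ over the subcube is $\lesssim j\sigma^2\lambda_w\lambda_{w'}/\lambda_v$.

By (11) and (12), the sum of $\sigma\lambda_w$ over words of $W$ ending in $v$ is $\asymp\phi_v$. The average of $\sum_{w,w'}|B_w\cap B_{w'}|$ is therefore

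$$\lesssim1+j\sum_v\frac{\phi_v^2}{\lambda_v}=1+j\sum_v\phi_vu_v^q\lesssim1+j\sum_{k\ge0}\beta^{k/3}\Phi_k(q)\lesssim j.$$

By Markov's inequality, $\sum_{w,w'}|B_w\cap B_{w'}|\le j^3$ outside a fraction $O(j^{-2})$ of each subcube. When this holds, Cauchy–Schwarz applied to $\sum_w\mathbf 1_{B_w}$ gives $|U|\ge4/j^3$. The exceptional fractions are summable in $j$, and countably many cubes cover all positive sensors. The Borel–Cantelli lemma gives:

**Proposition 7** *For almost every sensor with $q>1/3$, we have $|U|\ge4/j^3$ for all sufficiently large $j$.*

### 4.3 The Cost of Future Ties

Fix such a sensor and a large $j$. Choose a constant $K$, independent of $j$, with $|F_w'|\ge2\lambda_w/K$ for all $w\in W$. Put

$$X_\theta=\{b\in[0,1]:(b+K\sigma,\theta)\in U\}.$$

Then $\Pr(b_0\in X_\theta)\ge4/j^3-K\sigma$.

Suppose $b\in X_\theta$, with $(b+K\sigma,\theta)\in B_w$, and let $b'\ge b+2K\sigma$. Then $F_w(b)$ and $F_w(b')$ lie on opposite sides of $\theta$, each at distance at least $\lambda_w\sigma$. A deterministic conditional plan takes a single action after $w$, and this action is wrong for one of the two initial beliefs. At that belief, the plan loses at least

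$$\beta^{|w|}\Pr(w\mid\cdot)\,\lambda_w\sigma\ge\delta,\qquad\text{where }\delta\asymp u\sigma\asymp u^{1+q}.$$

Hence the beliefs in $X_\theta$ at which a given plan loses less than $\delta$ form a set of diameter at most $2K\sigma$.

Now condition on $\theta$ and on all of a forward monitor's randomness other than its samples from $b_0$. If $n_0\le n$, the first $n$ samples $y\in\{0,1\}^n$ determine the entire conditional plan it executes. We use the standard bound [18]

$$\sum_{y\in\{0,1\}^n}\max_{b\in[0,1]}\Pr(y\mid b)\le2\sqrt n.$$

Summing over $y$, the probability that $b_0\in X_\theta$, that $n_0\le n$, and that the plan loses less than $\delta$ is at most $4K\sigma\sqrt n$. Remove the conditioning and apply Markov's inequality to the loss and to $n_0$:

$$\frac4{j^3}-K\sigma\le\frac E\delta+\frac{\mathbb E\,n_0}n+4K\sigma\sqrt n.$$

Take $n=\lfloor(4K\sigma j^3)^{-2}\rfloor$. For large $j$, both $K\sigma$ and the last term are at most $j^{-3}$. Thus $E\le\delta/j^3$ implies

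$$\mathbb E\,n_0\ge n/j^3\gtrsim u^{-2q}/j^9.$$

Given $\varepsilon$, take the largest $j$ with $\varepsilon\le\delta/j^3$. This gives $\mathbb E\,n_0=\tilde\Omega(\varepsilon^{-2q/(1+q)})$. Together with Theorems 4 and 5 and Proposition 6, we have proved:

**Theorem 8** *Fix $\beta\in(0,1)$, $m\ge2$, and a positive two-state transition matrix with $0<\lambda<1/2$. For Lebesgue-almost every sensor with $m$ readings, the alarm problem satisfies*

$$N_{\rm fix}(\varepsilon)=\tilde\Theta(\varepsilon^{-1}),\qquad N_{\rm fwd}(\varepsilon)=\tilde\Theta\big(\varepsilon^{-2q/(1+q)}\big),\qquad N_{\rm back}(\varepsilon)=\tilde\Theta(\varepsilon^{-1/2}),$$

*where $q$ is given by (10). Forward monitoring attains the one-decision exponent $1/2$ if and only if*

$$\sup_k\ \beta^{k/3}\sum_{|w|=k}p_w^{1/3}\lambda_w^{4/3}<\infty.$$

The forward lower bound used only that all samples of $b_0$ are drawn before the first observation. It remains valid if the monitor reweights its particles, chooses actions by any rule, or performs exact inference after stage 0.

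### 4.4 An Example

Suppose the state flips with probability $(1-\lambda)/2$, so that $\det P=\lambda$. Suppose also that the sensor is weak, with every entry within a factor $e^{\zeta}$ of $1/m$. By (9),

$$\Psi(q')=(1-q')\log m+q'\log\beta+(1+q')\log\lambda+O(\zeta).$$

As $\zeta\to0$, the forward exponent of Theorem 8 tends to

$$\max\left\{\frac12,\ \frac{\log(m\lambda)}{\log(m/\sqrt\beta)}\right\}.$$

This is $\chi$ at $p=1/m$, so the general bound of Theorem 4 is attained in the limit. The threshold becomes $m\lambda^2\sqrt\beta=1$. For $\lambda=0.4$ and $\beta=0.95$, the limiting exponents are:

| Readings $m$ | 2 to 6 | 8 | 16 | 64 | 256 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Forward exponent | 0.50 | 0.55 | 0.66 | 0.77 | 0.83 | $\to1$ |

The words "almost every" cannot be dropped from Theorem 8. A perfectly uninformative sensor is equivalent to one with a single reading, so Theorem 5 gives exponent $1/2$ for every $m$.

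## 5 Concluding Remarks

The benefit of dynamic sampling depends on whether the filter forgets its errors quickly enough to offset the growth in possible future ties. If it does, the full one-decision saving survives. Otherwise only part survives, and recovering the rest requires resampling the past.

Like [15], we have counted samples and assumed that the value function is available. Our stopping test examines a number of words polynomial in $1/\varepsilon$, so the results are not running-time bounds. A cheaper test with the same exponent would be valuable.

Two mathematical questions also remain. The exact exponent is proved for two states and $\lambda<1/2$, and we do not know it for slower chains or larger state spaces. For problems in which actions affect the dynamics, the margin condition is an assumption, and it would be useful to know whether randomly perturbed rewards enforce it.

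## References

[1] B. Bárány and I. Kolossváry. On the absolute continuity of the Blackwell measure. *Journal of Statistical Physics*, 2015.

[2] B. Bárány, K. Simon, B. Solomyak, and A. Śpiewak. Typical absolute continuity for classes of dynamically defined measures. arXiv:2107.03692, 2021.

[3] G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the AMS*, 1957.

[4] M. Broadie, Y. Du, and C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 2011.

[5] H. Chernoff. Sequential tests for the mean of a normal distribution. *Fourth Berkeley Symposium*, 1961.

[6] S. Du, W. Hu, Z. Li, R. Shen, Z. Song, and J. Wu. When is particle filtering efficient for planning in partially observed linear dynamical systems? *UAI*, 2021.

[7] V. Elvira, J. Míguez, and P. Djurić. Adapting the number of particles in sequential Monte Carlo methods through an online scheme for convergence assessment. arXiv:1509.04879, 2015.

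[8] A. Farahmand. Action-gap phenomenon in reinforcement learning. *NIPS*, 2011.

[9] D. Fox. KLD-sampling: Adaptive particle filters. *NIPS*, 2001.

[10] M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 2019.

[11] F. Le Gland and N. Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Annals of Applied Probability*, 2004.

[12] M. Lim, T. Becker, M. Kochenderfer, C. Tomlin, and Z. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. arXiv:2210.05015, 2022.

[13] L. Ortiz and L. Kaelbling. Sampling methods for action selection in influence diagrams. *AAAI*, 2000.

[14] Y. Peres and B. Solomyak. Absolute continuity of Bernoulli convolutions, a simple proof. *Mathematical Research Letters*, 1996.

[15] P. Poupart, L. Ortiz, and C. Boutilier. Value-directed sampling methods for monitoring POMDPs. *UAI*, 2001. arXiv:1301.2305.

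[16] K. Tan and Z. Xu. From POMDP theory to deep RL with particle filters. arXiv:2610.27575, 2026.

[17] A. Wald. *Sequential Analysis*. Wiley, 1947.

[18] F. Willems, Y. Shtarkov, and T. Tjalkens. The context-tree weighting method: Basic properties. *IEEE Transactions on Information Theory*, 1995.
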